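# Weak Sharp-Direction Noise Selects the Oscillation of Normalized Momentum Descent: An Exact Speed Law in a Stiff Quadratic Valley

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is thought to accelerate normalized steepest descent (NSD) by cancelling a period-two oscillation in its buffer. For the Euclidean norm, this would multiply the speed along a valley by $(1+\beta)/(1-\beta)$. We determine how much of the gain survives weak noise. We study $\ell_p$ steepest descent, $1<p<\infty$, on the two-dimensional quadratic-linear loss, with weak Gaussian gradient noise in the sharp coordinate. The momentum $\beta$ is fixed outside an explicit countable set, and the rescaled sharpness tends to infinity. In this limit, from every initialization and however small the positive noise level, the iterates spend almost all of their time in the long run near one explicit cycle. It has period two exactly when $\beta<\sqrt2-1$, and its period grows as $\sqrt{8/(1-\beta)}$. This gives a closed formula for the long-run speedup. As $\beta\to1$, the formula equals $\frac12\log\frac1{1-\beta}+O(1)$ for $p=2$ and stays bounded for $p>2$.

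## 1. Introduction

Normalized steepest descent with momentum (NSD-M) takes steps of fixed length, so it keeps oscillating across a sufficiently sharp valley. A recent paper [1] argues that momentum is useful in this regime because it averages the oscillation before the step is normalized. Its test case is
$$f(x,y)=\tfrac L2x^2-by,\qquad L,b>0,$$
with stepsize $\eta$ and rescaled sharpness $\rho=\eta L/b$. For $\rho>2$, normalized gradient descent (`NormGD`) generically advances along $y$ at speed $2b/L$. Theorem 1 of [1] shows that the momentum version `NormGD-M` is strictly faster.

The size of the gain is left open. At fixed $\beta$, the proved speedup is $1+O(\rho^{-2})$, while the period-two calculation behind the mechanism suggests $(1+\beta)/(1-\beta)$. A locally stable period-two orbit with this speedup exists for all large $\rho$, but simulations find other attractors too [10]. A slow attractor would limit only the worst case, and a good initialization might avoid it. We therefore ask:

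*How much acceleration remains, from the best initialization, if the gradient is slightly noisy?*

We answer this for large $\rho$ and noise in the sharp coordinate. The initialization turns out to be irrelevant. Noise selects the cycle on which the momentum buffer stays farthest from zero, and at high momentum this cycle cancels the oscillation poorly.

**Contributions.** Section 2 describes the selection mechanism and states the exact speed law, Theorem 1. Section 3 evaluates the law. The period-two prediction is correct for $\beta<\sqrt2-1$, whereas at $\beta=0.99$ it gives $199$ and the limiting Euclidean speedup is about $4.84$. Thus a long-run strengthening of [1, Theorem 1] that holds for large $\rho$ and tolerates this noise can promise only a logarithmic gain, even if it may choose the initialization. Appendices B–D contain the proofs.

## 2. A selection mechanism for the oscillations of NSD-M

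Fix $p\in(1,\infty)$ and let $1/p+1/q=1$. Starting from $\theta_0=(x_0,y_0)$ and $m_0=0$, we run
$$g_t=(Lx_t+\sigma\xi_t,\,-b),\qquad m_{t+1}=\beta m_t+(1-\beta)g_t,\qquad \theta_{t+1}=\theta_t+\eta\operatorname*{arg\,min}_{\|w\|_p\le1}\langle m_{t+1},w\rangle, \tag{1}$$
where the $\xi_t$ are independent standard Gaussians. The case $p=2$ is `NormGD-M`. The noise covariance is proportional to the Hessian, as it is for label noise in least squares. Write
$$\varepsilon=1-\beta,\qquad X_t=\frac{x_t}{\eta},\qquad P_t=\frac{m_{t,1}}{\eta L},\qquad s=\frac{\sigma}{\eta L},\qquad \nu^2=\frac{1-\beta}{1+\beta}s^2 .$$
Here $\nu^2$ is the stationary variance of the averaged noise in $P_t$.

**Competing cycles.** As $\rho\to\infty$, the sharp update becomes the relay $X_t=X_{t-1}-\operatorname{sgn}P_t$. We call $\liminf_t|P_t|$ the *margin* of an orbit. A symmetric relay cycle with $n$ steps in each direction ends each half-period with $|P|=\mu_n$, where
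$$\tau_n=\frac{1-\beta^n}{1+\beta^n},\qquad \mu_n=\frac{\tau_n}{\varepsilon}-\frac n2 .$$
For $n\ge1$, let $\beta_n$ be the unique root in $(0,1)$ of
$$\beta^{-n}+\beta+\beta^{n+1}=3 .$$
These roots increase to one, with $\beta_1=\sqrt2-1$ and $\beta_2\approx0.728$. For every other $\beta$, the sequence $(\mu_n)$ has the unique maximizer
$$k=k(\beta)=\min\{n\ge1:\beta<\beta_n\}$$
(Lemma 3). Put $\mu=\mu_k$. The corresponding cycle $\Gamma$ has period $2k$ and consists of the points $\pm(\bar X_j,\bar P_j)$, where
$$\bar X_j=\frac k2-j,\qquad \bar P_j=\frac k2-j+\frac1\varepsilon\Big(1-\frac{2\beta^j}{1+\beta^k}\Big),\qquad 1\le j\le k. \tag{2}$$

**Mechanism 1: the margin sets the lifetime.** Noise changes a relay orbit only by pushing the buffer through zero. For margin $w$, this has probability of order $\exp(-w^2/2\nu^2)$ per step. A telescoping identity shows that no relay orbit, periodic or not, has a larger margin than $\Gamma$.

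**Mechanism 2: every zero of the buffer leads to $\Gamma$.** Near $P=0$, a tiny change of the buffer can produce any sharp step in $(-1,1)$. A suitable step brings the buffer back to zero, where the choice is available again. These choices form a ladder from any zero to $\Gamma$, and climbing it requires vanishingly little noise. Hence entering $\Gamma$ is exponentially more likely than leaving it.

### 2.1. The speed law on the quadratic-linear loss

We measure progress in units of $V=\eta(2/\rho)^{q-1}$, which is $2b/L$ when $p=2$. Define
$$S_N=\frac{y_N-y_0}{NV},\qquad G_p(\beta)=\frac1k\sum_{j=1}^k(2\bar P_j)^{1-q}.$$

**Theorem 1 (Noise-selected speed law).** *Fix $p\in(1,\infty)$ and $\beta\in[0,1)\setminus\{\beta_1,\beta_2,\dots\}$. There is $c=c(\beta,p)>0$ such that for every $\gamma>0$ there is $\rho_0=\rho_0(\beta,p,\gamma)$ with the following property. If*
$$\rho\ge\rho_0\qquad\text{and}\qquad 0<\sigma\le\frac{c\,\eta L}{\sqrt{\log\rho}},$$
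*then for every $\theta_0$ the iterates (1) satisfy:*

*(i) Almost surely, $\limsup_{N\to\infty}|S_N-G_p(\beta)|\le\gamma$.*

*(ii) Almost surely, the times at which $(X_t,P_t)$ is farther than $\gamma$ from $\Gamma$ have upper density at most $\gamma$.*

*(iii) $\mathbb E|S_N-G_p(\beta)|\le\gamma$ whenever $N\ge\rho^q(1+|X_0|)+\exp(\mu^2/2\nu^2)$.*

Since $G_p(0)=1$, the number $G_p(\beta)$ is the limiting speedup over plain NSD under the same noise. The threshold $\rho_0$ does not depend on $\sigma$, so the noise may be arbitrarily small at a fixed $\rho$. Smaller noise lengthens the horizon in (iii). At the largest permitted noise level, that horizon is polynomial in $\rho$.

The assumption $\sigma>0$ is essential. Without noise, the initialization $x_0=\eta/2$ attains the period-two speedup as $\rho\to\infty$ (Remark 9).

## 3. The selected speed as a function of momentum

**Proposition 2 (Evaluation of the law).** *Let $\beta\notin\{\beta_1,\beta_2,\dots\}$. Then $G_p(\beta)>1$ for $\beta>0$, and $G_p(\beta)=\big(\frac{1+\beta}{1-\beta}\big)^{q-1}$ for $\beta<\sqrt2-1$. As $\beta\to1$, we have $k=\sqrt{2/(1-\beta)}+O(1)$ and*
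$$G_p(\beta)=\begin{cases}\Theta\big((1-\beta)^{1-q/2}\big),&1<p<2,\\[3pt] \frac12\log\frac{54}{1-\beta}+\gamma_{\rm E}+o(1),&p=2,\\[3pt] \int_0^1\big(2z(1-z)\big)^{1-q}\,dz+o(1),&2<p<\infty,\end{cases}$$
*where $\gamma_{\rm E}$ is Euler's constant.*

The following Euclidean values are computed from (2).

| $\beta$ | 0.4 | 0.5 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| Selected period $2k$ | 2 | 4 | 8 | 12 | 28 |
| Period-two speedup | 2.33 | 3 | 19 | 39 | 199 |
| Selected speedup $G_2(\beta)$ | 2.33 | 1.88 | 3.80 | 4.07 | 4.84 |

**Dependence on momentum.** The law is not monotone. Raising $\beta$ from $0.4$ to $0.5$ doubles the selected period and lowers the speed.

**Dependence on the norm.** The selected cycle is the same for every $p\in(1,\infty)$, but the gain is not. The Euclidean norm separates a polynomial gain from a bounded one.

## 4. Conclusion

On the quadratic-linear loss with large $\rho$, weak noise in the sharp coordinate fixes the long-run speed of NSD-M. Momentum still helps, but for $\beta>\sqrt2-1$ the period-two oscillation is only metastable. The theorem concerns one sharp direction and a noiseless flat gradient. It does not cover the ties $\beta=\beta_n$, sign updates or spectral updates, and we have not estimated $c$ or $\rho_0$. It also makes no prediction about the finite, noiseless network experiments of [1].

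## Appendix A. Related work

**Normalized descent in valleys.** The model, the cancellation mechanism and the question of an exact speed law come from [1]. That paper also uses the attenuation factor $\tau_n$ as a diagnostic for longer periods. The momentum-free speed $2b/L$ appears in [13] as well. For unnormalized momentum, the factor $(1+\beta)/(1-\beta)$ arises from a larger admissible learning rate [12].

**Cycles of momentum methods.** The closest dynamical study is Itin [10], whose "relativistic" map is the sharp dynamics of `NormGD-M` once the flat momentum has settled. It proves local stability of the period-two orbit and reports numerically that many trajectories reach longer periods. Its analysis of noise concerns delayed loss of stability under a parameter sweep. Heavy-ball cycles on specially constructed functions are well known [8, 11], as are cycles of sampled nonlinear loops and leaky one-bit feedback [4, 6]. Exact sign updates confine the iterates to a lattice [7]. Our ladder uses finite $\rho$ to leave that lattice.

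**Selection by noise.** Comparing attractors through the cost of noise paths is the method of Freidlin and Wentzell [5]. See [2] for SGD and [9] for multistable maps. Our final counting argument is a version of Ellison's radius–coradius argument [3]. What is new here is the solution of the selection problem for NSD-M: the margin identity (8), the ladder in Lemma 5, and the resulting speed law. We prove the required estimates directly, because they must hold uniformly as the oracle becomes discontinuous.

## Appendix B. Analysis of the relay limit

### B.1. Model and scaled dynamics

Put $\delta=1/\rho$, $\delta_t=\delta(1-\beta^t)$ and $e_t=s\xi_t$, with the convention $\beta^0=1$. Let
$$\varphi(z)=\operatorname{sgn}(z)\,(1+|z|^{-q})^{-1/p},\qquad\varphi(0)=0.$$
This function is odd, increasing and uniformly continuous, with limits $\pm1$. Iteration (1) becomes
$$P_{t+1}=\beta P_t+\varepsilon(X_t+e_t),\qquad X_{t+1}=X_t-u_{t+1}, \tag{3}$$
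with $u_t=\varphi(P_t/\delta_t)$. The flat increments are
$$v_t:=\frac{y_t-y_{t-1}}V=\Big(\frac{1-\beta^t}2\Big)^{q-1}\big(|P_t|^q+\delta_t^q\big)^{-1/p}\in(0,\rho^{q-1}]. \tag{4}$$
Separate the averaged noise by setting $W_0=0$, $W_{t+1}=\beta W_t+\varepsilon e_t$ and $D_t=P_t-X_t-W_t$. Then
$$D_{t+1}=\beta D_t+u_{t+1},\qquad P_{t+1}=X_t+\beta D_t+W_{t+1}. \tag{5}$$

A *relay path* is a solution of (3) with deterministic inputs $e_t$ and any initial state, in which $u_t=\operatorname{sgn}P_t$ if $P_t\ne0$, and $u_t\in[-1,1]$ is arbitrary if $P_t=0$. Its *cost* is $\tau_1\sum e_t^2$. Since $\nu^2=\tau_1s^2$, we have $\sum e_t^2/2s^2=\text{cost}/2\nu^2$. A path is *free* if its inputs vanish. On a free path, $E_t:=P_t-X_t$ satisfies $E_{t+1}=\beta E_t+u_{t+1}$.

### B.2. Margins of the symmetric cycles

Define $r_n=\mu_n/\tau_n=1/\varepsilon-n/(2\tau_n)$.

**Lemma 3 (The best half-period).** *The roots $\beta_n$ are well defined and increase to one. If $\beta$ is not one of them, then $\Delta:=\mu_k-\sup_{n\ne k}\mu_n>0$. Moreover,*
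$$r_n\le\tfrac12\quad(n\ge1),\qquad r_n\ge\tfrac14\quad(1\le n\le k). \tag{6}$$

**Proof of Lemma 3.** For $\beta=0$ we have $k=1$ and $\mu_n=r_n=1-n/2$, so assume $\beta>0$. Direct subtraction gives
$$\frac{\tau_{j+1}-\tau_j}{\varepsilon}=\frac2{a_j},\qquad a_j=\beta^{-j}+1+\beta+\beta^{j+1}\qquad(j\ge0).$$
The sequence $(a_j)$ is strictly increasing, convex and unbounded, and $a_0=4-2\varepsilon$.

For fixed $j\ge1$, the function $\beta\mapsto a_j$ is strictly convex, diverges at $0$, and has value $4$ and slope $2$ at $1$. It therefore equals $4$ at exactly one point $\beta_j\in(0,1)$ and exceeds $4$ exactly when $\beta<\beta_j$. Monotonicity and unboundedness in $j$ give $\beta_j\uparrow1$. Since $\mu_{j+1}-\mu_j=2/a_j-1/2$, the sequence $(\mu_n)$ increases strictly up to $k$ and decreases strictly afterwards.

Finally, $\varepsilon r_n=1-h/4$, where $h$ is the harmonic mean of $a_0,\dots,a_{n-1}$. We always have $h\ge a_0=4-2\varepsilon$. For $n\le k$, comparison with the arithmetic mean and convexity give $h\le(a_0+a_{n-1})/2\le4-\varepsilon$. These two bounds are (6). ∎

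On a free path with $u_1=\dots=u_{j-1}=1$, summing (3) gives
$$P_j=\beta^jP_0+(1-\beta^j)(X_0-K_j),\qquad K_j:=\frac{j}{1-\beta^j}-\frac1\varepsilon=\frac j2-r_j. \tag{7}$$
The sequence defined by (7) obeys $P_{j+1}-P_j=\beta(P_j-P_{j-1})-\varepsilon$. Once an increment is nonpositive, all later ones are negative. Hence its minimum over any interval of indices is attained at an endpoint. We call this the *endpoint property*.

Extend (2) to all integers by $(\bar X_{j+k},\bar P_{j+k})=-(\bar X_j,\bar P_j)$, and put $\bar D_j=\bar P_j-\bar X_j$. Formula (2) is (7) started from $(k/2,-\mu)$, and $\bar P_k=\mu=r_k\tau_k>0$. The bound $r_k\le1/2$ is equivalent to $(1+\beta)\tau_k\le\varepsilon k$. It follows that $(1+\beta)\mu\le\varepsilon k/2$, so $\bar P_1=\varepsilon k/2-\beta\mu\ge\mu$. By the endpoint property, $\Gamma$ is a free relay path with $\min_j|\bar P_j|=\mu$. We measure distance to it by
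$$d(X,D)=\min_j\big(|X-\bar X_j|+|D-\bar D_j|\big).$$

### B.3. Rigidity of the maximal margin

**Lemma 4 (Nearly maximal margin forces a visit to $\Gamma$).** *No free relay path has margin larger than $\mu$. There is $\mu'\in(0,\mu)$ such that every free path with $|P_t|\ge\mu'$ for all large $t$ has $d(X_t,E_t)\le\mu/8$ for arbitrarily large $t$.*

**Proof of Lemma 4.** Consider a free path with positive margin. After discarding an initial segment, $P_t\neq0$ and $|E_t|\le2/\varepsilon$. Every run of constant sign of $P_t$ is finite, because along a run $X_t$ moves in the opposite direction at unit speed while $E_t$ stays bounded.

Let $t_j$ be the last time of the $j$th run. Put $n_j=t_j-t_{j-1}$, $\ell_j=|P_{t_j}|$ and $h_j=u_{t_j}E_{t_j}$. The recursions for $X$ and $E$ give
$$\ell_j+\ell_{j-1}=h_j+h_{j-1}-n_j,\qquad h_j=-\beta^{n_j}h_{j-1}+\frac{1-\beta^{n_j}}\varepsilon .$$
The second equation is equivalent to $h_j+h_{j-1}=\tau_{n_j}(2/\varepsilon+h_{j-1}-h_j)$. Substituting it in the first yields
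$$h_{j-1}-h_j=\frac{\ell_j+\ell_{j-1}-2\mu_{n_j}}{\tau_{n_j}} . \tag{8}$$
A margin larger than $\mu$ would force $h_j\to-\infty$, which is impossible.

Choose $J\ge2$ with $3\beta^{(J-1)k}/\varepsilon\le\mu/32$. Then choose $0<\omega\le\min\{\Delta/2,\mu/32\}$ with $2J\omega/\tau_k<\Delta$, and set $\mu'=\mu-\omega$. Suppose that $|P_t|\ge\mu'$ for all large $t$. For large $j$, the right side of (8) is at least $\Delta$ if $n_j\ne k$, and at least $-2\omega/\tau_k$ if $n_j=k$. Thus any $J$ consecutive late runs that include a length other than $k$ decrease $h$ by a fixed positive amount. Since $h$ is bounded, there are arbitrarily late stretches of $J$ runs of length $k$.

On such a stretch the signs agree with those of $\Gamma$, after a time shift. Therefore $X_t-\bar X_t$ equals a constant $\alpha$, while $E_t-\bar D_t$ contracts by $\beta$ at each step from an initial size of at most $3/\varepsilon$. At the ends of the last two runs, $|E_t-\bar D_t|\le\mu/32$ and $\bar P_t$ takes both values $\pm\mu$. At both times $P_t$ has the sign of $\bar P_t$ and $|P_t|\ge\mu-\omega$. This gives $|\alpha|\le\omega+\mu/32$, and hence $d(X_t,E_t)\le3\mu/32$. ∎

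### B.4. Routes to the selected cycle

**Lemma 5 (The ladder).** *Suppose a relay path has $P_t=0$ for some $t\ge1$. After choosing $u_t$ anew, it can be continued with zero inputs so that $d(X,E)\to0$.*

**Proof of Lemma 5.** At a zero of $P$, we may take $|X_t|$ to be any nonnegative number within distance $1$ of $|X_{t-1}|$. By odd symmetry, only these magnitudes matter.

Start from $(X_0,P_0)=(K_n,0)$. Formula (7) gives $P_n=0$, and the endpoint property gives $P_j\ge0$ in between. So $u_1=\dots=u_{n-1}=1$ is admissible. Call this segment, or its mirror image, an *$n$-arch*. Just before its final zero,
$$|X_{n-1}|=M_n:=n-1-K_n=\frac{\sum_{i=0}^{n-1}i\beta^i}{\sum_{i=0}^{n-1}\beta^i}.$$
An $n$-arch can therefore be followed by an $n'$-arch whenever $|K_{n'}-M_n|\le1$. The sequence $(M_n)$ is nondecreasing, so $K_{n+1}\le K_n+1$. Also $K_1=0$, and (6) gives $M_n\le(n-1)/2\le K_n$.

*Descent.* For any $x\ge0$, the least $n'$ with $K_{n'}\ge x-1$ satisfies $K_{n'}\le x$. Hence some arch can be started at the given zero. If $x=M_n$ with $n\ge2$, then $K_{n-1}\ge(n-2)/2\ge M_n-1$, so $n'<n$. After finitely many arches we reach a $1$-arch.

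*Ascent.* For $n<k$, (6) gives
$$K_{n+1}-M_n=\tfrac32-r_n-r_{n+1}\in[\tfrac12,1].$$
We can thus traverse arches of lengths $1,2,\dots,k$. Since $k/2-M_k=1-r_k\in[0,1]$, we can then move to the state $(k/2,0)$ or its mirror image.

*Capture.* Put $w_0=(1-\beta^k)r_k\le\varepsilon k/2$. From $(k/2,-w)$ with $0\le w\le w_0$, formula (7) gives $P_1=\varepsilon k/2-\beta w\ge0$ and $P_k=w_0-\beta^kw\in[0,w_0]$. By the endpoint property, $u_1=\dots=u_k=1$ is admissible. It leads to $(-k/2,P_k)$, the mirror image of a state of the same form. By induction, the path follows the signs and positions of $\Gamma$ forever, and $E-\bar D\to0$. ∎

**Lemma 6 (Every state has a route of cost below $\mu^2$).** *Fix $\mu''\in(\mu',\mu)$. From any $(X_0,P_0,W_0)$ there is a relay path of finite length $T\ge1$ and cost at most $\mu''^2$ with $d(X_T,P_T-X_T)\le\mu/8$ and $|W_T|\le\mu/32$.*

**Proof of Lemma 6.** Once the inputs stop, $W$ tends to zero. It is therefore enough to obtain the distance bound at arbitrarily late times using finitely many nonzero inputs.

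Take a free path from the given state. If it has a zero at some $t\ge1$, use Lemma 5. If $|P_t|\ge\mu'$ for all large $t$, use Lemma 4. Otherwise there is $n\geq 1$ with $0<|P_n|<\mu'$ and $\mu'^2/(1-\beta^{2n})\le\mu''^2$. For $\lambda\in[0,1]$, keep the $u_t$ fixed and apply the inputs
$$e_t=-\lambda P_n\,\frac{(1+\beta)\beta^{n-1-t}}{1-\beta^{2n}},\qquad0\le t<n .$$
They cost $\lambda^2P_n^2/(1-\beta^{2n})\le\mu''^2$ and replace $P_n$ by $(1-\lambda)P_n$. Take the least $\lambda$ for which one of the perturbed values $P_1,\dots,P_n$ vanishes. By continuity none has reversed its sign, so the result is a relay path. Stop it at its first zero and apply Lemma 5. ∎

## Appendix C. Analysis of noisy NSD-M on the quadratic model

We return to the exact iteration. Let $\mathcal F_t$ be generated by $\xi_0,\dots,\xi_{t-1}$, and write $d_t=d(X_t,D_t)$. Fix $\mu_\dagger\in(\mu'',\mu)$.

### C.1. Following a relay path

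**Lemma 7 (Entrance probability).** *Let $\mathcal K\subset\mathbb R^3$ be compact. There is $T_0$ such that the following holds for all sufficiently small $\delta$, all $0<s\le1/2$ and all $t$ with $\beta^t\le1/2$. On the event $(X_t,D_t,W_t)\in\mathcal K$, there is an $\mathcal F_t$-measurable $T\le T_0$ with*
$$\Pr\big(d_{t+T}\le\mu/4,\ |W_{t+T}|\le\mu/4\ \big|\ \mathcal F_t\big)\ge\delta^{2T_0}e^{-\mu_\dagger^2/2\nu^2}.$$

**Proof of Lemma 7.** Fix a point of $\mathcal K$ and its path from Lemma 6, marked by the superscript $\circ$. For $1\le i\le T$, let $z_i$ be the unique solution of
$$z_i+\varphi(z_i/\delta_{t+i})=P_i^\circ+u_i^\circ .$$
Then $|z_i-P_i^\circ|=|\varphi(z_i/\delta_{t+i})-u_i^\circ|=:h$. By symmetry assume $P_i^\circ,u_i^\circ\ge0$. Since $\varphi(P_i^\circ/\delta_{t+i})\le u_i^\circ$, we have $z_i=P_i^\circ+h\ge h$. Hence $h\le1-\varphi(h/\delta)$, which forces $h\to0$ as $\delta\to0$, uniformly in $t$.

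Consider the event that $|P_{t+i}-z_i|\le\delta^2$ for $1\le i\le T$. Because $\delta_{t+i}\ge\delta/2$ and $\varphi$ is uniformly continuous, both $P_{t+i}-P_i^\circ$ and $u_{t+i}-u_i^\circ$ are $o(1)$ on this event. By (3), the positions, the inputs and $W$ are then as close as we wish to their reference values, provided that $\delta$ is small and the state at time $t$ lies in a small neighborhood of the reference point. In particular, the event implies
$$d_{t+T}\le\mu/4,\qquad|W_{t+T}|\le\mu/4,\qquad\tau_1\sum_{i=0}^{T-1}e_{t+i}^2\le\mu_\dagger^2 .$$

Given the earlier inputs, each constraint confines the next input to an interval of length $2\delta^2/\varepsilon$. So the event has volume at least $(2\delta^2)^T$ in input space. Since $s\sqrt{2\pi}\le2$, the Gaussian density on it is at least $2^{-T}e^{-\mu_\dagger^2/2\nu^2}$. Covering $\mathcal K$ by finitely many such neighborhoods completes the proof. ∎

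### C.2. Trapping near the selected cycle

In the relay limit, small translates of $\Gamma$ are also cycles. At finite $\rho$, a weak restoring force centers the cycle. The next lemma is deterministic. Set $Q=\mu\sqrt{2/\tau_1}$.

**Lemma 8 (Trapping).** *For every $\zeta\in(0,\mu/8]$ there is an integer $B$ such that the following holds for all sufficiently small $\delta$. Suppose that $B\le n\le2B$, $\beta^t\le\delta$, and*
$$d_t+\max_{1\le i\le n}|W_{t+i}|\le\mu-\zeta,\qquad\sum_{i=1}^nW_{t+i}^2\le Q^2 .$$
*Then $d_{t+n}\le\max\{d_t-\delta^q,\zeta\}$. If also $d_t\le\zeta$, then $\big|\frac1n\sum_{i=1}^nv_{t+i}-G_p(\beta)\big|\le C_0\zeta$, where $C_0$ depends only on $\beta$ and $p$.*

**Proof of Lemma 8.** Constants $C$ and $O(\cdot)$ may depend on $\beta,p,\zeta$, but not on $B$. Terms $o(1)$ refer to $\delta\to0$ with $B$ fixed.

Count time from $t$, and shift the phase of $\Gamma$ so that it attains $d_t$ at index $0$. Put $\alpha_i=X_i-\bar X_i$, $\chi_i=D_i-\bar D_i$ and $\bar u_i=\operatorname{sgn}\bar P_i$. By (3) and (5),
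$$P_i=\bar P_i+\alpha_{i-1}+\beta\chi_{i-1}+W_i,\qquad\alpha_i=\alpha_{i-1}+(\bar u_i-u_i),\qquad\chi_i=\beta\chi_{i-1}-(\bar u_i-u_i).$$
Whenever $\bar u_iP_i\ge\zeta/2$, expanding $\varphi$ and using $\beta^t\le\delta$ gives
$$\bar u_i-u_i=\frac{\delta^q}p\,\bar u_i\big(|P_i|^{-q}+o(1)\big). \tag{9}$$
Induction on $i\le n$ now shows
$$\bar u_iP_i\ge\zeta-o(1)\ge\zeta/2,\qquad|\alpha_i-\alpha_0|\le Ci\delta^q,\qquad|\chi_i-\beta^i\chi_0|\le C\delta^q .$$
By Cauchy–Schwarz,
$$\sum_{i=1}^n|P_i-\bar P_i-\alpha_0|\le\mu/\varepsilon+Q\sqrt n+o(1)\le C\sqrt n. \tag{10}$$

Negative powers are Lipschitz on $[\zeta/2,\infty)$. We may therefore sum (9), replace $P_i$ by $\bar P_i+\alpha_0$ using (10), and discard an incomplete period. This gives
$$\alpha_n-\alpha_0=\delta^q\big(nF(\alpha_0)+O(\sqrt n)\big),\qquad F(\alpha)=\frac1{2kp}\sum_{j=1}^k\big[(\bar P_j+\alpha)^{-q}-(\bar P_j-\alpha)^{-q}\big],$$
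where $\bar P_1,\dots,\bar P_k$ now denote the positive values in (2). The function $F$ is odd and strictly decreasing on $(-\mu,\mu)$. Choose $B$ large and then $\delta$ small. If $|\alpha_0|\ge\zeta/2$, then
$$|\alpha_n|+|\chi_n|\le|\alpha_0|+|\chi_0|-\delta^q\big(n|F(\zeta/2)|-C\sqrt n\big)\le d_t-\delta^q .$$
If $|\alpha_0|<\zeta/2$, then $|\alpha_n|+|\chi_n|\le\zeta/2+\beta^B\mu+o(1)\le\zeta$. This proves the first claim.

By (4), $v_i=(2|P_i|)^{1-q}+o(1)$. The same replacement gives
$$\frac1n\sum_{i=1}^nv_i=\frac1{2k}\sum_{j=1}^k\sum_\pm\big(2(\bar P_j\pm\alpha_0)\big)^{1-q}+O(n^{-1/2}).$$
If $|\alpha_0|\le\zeta\le\mu/8$, the main term differs from $G_p(\beta)$ by at most $\zeta$ times a constant depending only on $\beta$ and $p$. For large $B$ the error term is at most $\zeta$. ∎

### C.3. Long-run flat progress

**Proof of Theorem 1.** We bound the frequency of exits from a neighborhood of $\Gamma$, bound the probability of entrance from below, and compare the two.

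*Constants.* Put $R=2/\varepsilon+\mu+1$, and take $T_0$ from Lemma 7 for
$$\mathcal K=\{|X|\le R+2,\ |D|\le2/\varepsilon,\ |W|\le\mu\}.$$
Let $\mu_\ddagger=(\mu+\mu_\dagger)/2$ and $\kappa=(\mu_\ddagger^2-\mu_\dagger^2)/2$. Choose $c$ by
$$c^2=\frac{\min\{\kappa,\mu^2/32\}}{2q+2T_0+1}.$$
It depends only on $\beta$ and $p$. Since $\nu^2\le s^2\le c^2/\log\rho$,
$$\max\{e^{-\kappa/\nu^2},\,e^{-\mu^2/32\nu^2}\}\le\rho^{-2q-2T_0-1}. \tag{11}$$
Given $\gamma$, choose $\zeta\le\min\{\mu/8,\gamma/4\}$ with $\mu-2\zeta\ge\mu_\ddagger$ and $C_0\zeta\le\gamma/2$. Take $B$ from Lemma 8 and set $H=T_0+B\lceil\mu\rho^q\rceil$. Below, $C$ depends only on $\beta,p,\gamma$, and $\rho$ is large in terms of these.

Let $t_0$ be the least $t\ge1$ with $\beta^t(1+|X_0|)\le\delta$. Then $t_0\le C\log(\rho(1+|X_0|))$. Since $D_0=-X_0$, (5) gives $|D_t|\le2/\varepsilon$ for $t\ge t_0$.

*Rare noise.* Each $W_t$ is centered Gaussian with variance at most $\nu^2$. Exponential averaging is an $\ell_2$ contraction, so every finite window of $W$ has covariance at most $s^2I$. The Gaussian and chi-squared Chernoff bounds give
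$$\Pr(|W_t|>w)\le2e^{-w^2/2\nu^2},\qquad\Pr\Big(\sum_{i=1}^{2B}W_{t+i}^2>w^2\Big)\le2^Be^{-w^2/4s^2}. \tag{12}$$
Call $t$ *bad* if $\max_{0\le i\le2B}|W_{t+i}|>\mu-2\zeta$ or $\sum_{i=1}^{2B}W_{t+i}^2>Q^2$. Since $Q^2/4s^2=\mu^2/2\nu^2$, each time is bad with probability at most
$$\vartheta:=Ce^{-\mu_\ddagger^2/2\nu^2}.$$
Let $\Lambda_N$ count the bad times before $N$. Then $\mathbb E\Lambda_N\le N\vartheta$. The ergodic theorem for the Gaussian autoregression $W$ gives $\limsup\Lambda_N/N\le\vartheta$ almost surely.

*Confinement.* Suppose $t\ge t_0$ is not bad. If $|X_t|\ge R$, then by (5) $P_{t+1}$ has the sign of $X_t$ and magnitude at least $1$, so $|X_{t+1}|\le|X_t|-1/2$. Hence $(|X_t|-R-1)_+$ does not increase at any non-bad time $t\ge t_0$, and it drops by at least $1/2$ if $|X_t|>R+2$. At all other times it increases by at most $1$.

Call $t$ *regular* if $t\ge t_0$ and $(X_t,D_t,W_t)\in\mathcal K$. Summing these changes shows
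$$\#\{t<N:t\text{ is bad or not regular}\}\le3(|X_0|+t_0+\Lambda_N). \tag{13}$$

*Entrance.* Let $I_t=\mathbf 1\{d_t\le\zeta\}$. We claim that at regular times
$$\mathbb E[I_{t+H}\mid\mathcal F_t]\ge\varpi:=\tfrac12\rho^{-2T_0}e^{-\mu_\dagger^2/2\nu^2}. \tag{14}$$
Suppose the event of Lemma 7 occurs. Cut the remaining $H-T$ steps into at least $\lceil\mu\rho^q\rceil$ blocks with lengths in $[B,2B]$. Write $W_{t+T+i}=\beta^iW_{t+T}+\widetilde W_i$, where $\widetilde W$ is a copy of $W$ independent of $\mathcal F_{t+T}$.

The first term has magnitude at most $\mu/4$ and $\ell_2$ norm at most $\mu/(4\sqrt{1-\beta^2})\le Q/2$. By (12) and (11), $\widetilde W$ obeys these same two bounds on every block with probability at least $1-CHe^{-\mu^2/32\nu^2}\ge1/2$. In that case Lemma 8 applies to each block in turn. It reduces $d$ from at most $\mu/4$ to at most $\zeta$, which proves (14).

*Balance.* Suppose that $t\ge t_0$, $I_t=1$, and no time in $[t,t+H)$ is bad. Applying Lemma 8 block by block gives $I_{t+H}=1$. Therefore
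$$\sum_{t_0\le t<N}(1-I_t)I_{t+H}\le H+\sum_{t_0\le t<N}I_t(1-I_{t+H})\le H(1+\Lambda_{N+H}).$$
Let $U_t=\mathbf 1\{t\text{ is regular},\ I_t=0\}$, which is $\mathcal F_t$-measurable, and let $Z_t=U_t(\mathbb E[I_{t+H}\mid\mathcal F_t]-I_{t+H})$. By (14),
$$\varpi\sum_{t<N}U_t\le H(1+\Lambda_{N+H})+\sum_{t<N}Z_t. \tag{15}$$
Along each residue class modulo $H$, the $Z_t$ are bounded martingale differences. Their sum has mean zero and is almost surely $o(N)$.

Let $A_N$ count the times $t<N$ that are bad, are not regular, or have $I_t=0$. Combining (13), (15) and (11) gives, almost surely,
$$\limsup_{N\to\infty}\frac{A_N}N\le\frac{4H\vartheta}\varpi\le C\rho^{q+2T_0}e^{-\kappa/\nu^2}\le C\rho^{-q-1}. \tag{16}$$
For $N$ as in (iii), the same estimate gives $H/(\varpi N)\le C\rho^{-q-1}$, and in particular $H\le N$. Also $(|X_0|+t_0)/N\le C\rho^{-q}\log\rho$. Taking expectations in (13) and (15) yields
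$$\mathbb EA_N/N\le C\rho^{-q}\log\rho. \tag{17}$$

*Speed.* If $t<N$ is not counted by $A_N$, Lemma 8 places the average of $v_{t+1},\dots,v_{t+B}$ within $\gamma/2$ of $G_p(\beta)$. Average over $t<N$, using (4) for the remaining times and the boundary terms. This gives
$$|S_N-G_p(\beta)|\le\frac\gamma2+C\rho^{q-1}\,\frac{A_N+1}N .$$
For large $\rho$, (i) follows from (16), and (iii) follows from (17).

Finally, $I_t=1$ places $(X_t,P_t)$ within $2\zeta+|W_t|$ of $\Gamma$. The times with $|W_t|>\gamma/2$ almost surely have density at most $4\nu^2/\gamma^2\le4c^2/(\gamma^2\log\rho)$. Together with (16), this proves (ii). ∎

**Remark 9 (The noiseless dynamics can stay fast).** The proof of Lemma 8 does not use the maximality of $\mu_k$, so it also applies to the period-two cycle, whose margin is $\mu_1>0$. Take $\sigma=0$ and $X_0=1/2$. The free relay path is $X_t=(-1)^t/2$ and $P_t=(-1)^{t-1}\mu_1(1-(-\beta)^t)$, so $|P_t|\ge\varepsilon\mu_1$ for $t\ge1$. Since $1-\varphi(z)=O(z^{-q})$, the exact iterates stay within $O(t\delta^q)$ of this path up to time $t_0=O(\log\rho)$. From then on, Lemma 8 applies to every block. Hence
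$$\limsup_{N\to\infty}\Big|S_N-\Big(\frac{1+\beta}{1-\beta}\Big)^{q-1}\Big|\longrightarrow0\qquad\text{as }\rho\to\infty .$$

## Appendix D. Evaluation of the speed law

**Proof of Proposition 2.** Summing (2) gives $\frac1k\sum_j2\bar P_j=1-4\beta\mu/(\varepsilon k)$. By Jensen's inequality, $G_p(\beta)>1$ for $\beta>0$. The equation for $\beta_1$ factors as $(\beta-1)(\beta^2+2\beta-1)=0$, so $\beta_1=\sqrt2-1$. Below this value, $k=1$ and $2\bar P_1=(1-\beta)/(1+\beta)$.

Now let $\beta=e^{-\lambda}\to1$. We have $a_j=1+\beta+2\sqrt\beta\cosh((j+\frac12)\lambda)$. Thus $a_j\le4$ is equivalent to
$$\cosh\big((j+\tfrac12)\lambda\big)\le\frac{3-\beta}{2\sqrt\beta}=1+\lambda+O(\lambda^2).$$
It follows that $k=\sqrt{2/\varepsilon}+O(1)$ and $\varepsilon k^2=2+O(1/k)$. Expanding $\tau_k=\tanh(k\lambda/2)$ gives
$$\bar P_k=\frac{\varepsilon k}4-\frac{\varepsilon^2k^3}{24}+O(\varepsilon^{3/2})=\frac{\varepsilon k}6\big(1+O(1/k)\big),\qquad\bar P_1=\frac{\varepsilon k}2-\beta\bar P_k=\frac{\varepsilon k}3\big(1+O(1/k)\big).$$
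For $1<j<k$, the second difference of $\bar P_j$ is $-2\varepsilon\beta^{j-1}/(1+\beta^k)=-\varepsilon(1+O(1/k))$.

The parabola $\Pi_j=\frac\varepsilon2(j-\frac13)(k-j+\frac13)$ has the same endpoint values and second differences, up to factors $1+O(1/k)$. For a large constant $C$, both $(1+C/k)\Pi_j-\bar P_j$ and $\bar P_j-(1-C/k)\Pi_j$ are therefore concave and nonnegative at $j=1,k$. Hence, uniformly in $1\le j\le k$,
$$2\bar P_j=\varepsilon\big(j-\tfrac13\big)\big(k-j+\tfrac13\big)\big(1+O(1/k)\big).$$

For $q<2$, the sum defining $G_p$ converges as a Riemann sum to the stated integral, whose endpoint singularities are monotone and integrable. For $q>2$, the terms near the endpoints dominate, and $G_p=\Theta(k^{-1}(\varepsilon k)^{1-q})=\Theta(\varepsilon^{1-q/2})$. For $q=2$, partial fractions give
$$G_2(\beta)=\frac{1+O(1/k)}{\varepsilon k^2}\sum_{j=1}^k\Big(\frac3{3j-1}+\frac3{3j-2}\Big)=\log k+\tfrac32\log3+\gamma_{\rm E}+o(1).$$
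Substituting $k^2\sim2/\varepsilon$ completes the proof. ∎
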